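# Limits on Designing Robust Networks of Coupled Phase-Oscillators Against Smooth Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagpal, Nair, Parise and Anderson gave a semidefinite program (SDP) that allocates a budget of edge weights to minimize the worst vulnerability of a set of oscillators to slow Ornstein–Uhlenbeck noise. We study how far this extends to other stationary disturbances in the same linearized, small-angle model. The vulnerability is convex in the weights, on every graph and at every time scale, if and only if the noise covariance is a mixture of Ornstein–Uhlenbeck covariances.

For slow noise whose spectrum decays as $f^{-1-p}$ with $1<p<2$, or which is differentiable ($p=2$), the objective becomes a diagonal entry of the $p$th power of the Laplacian pseudoinverse. Suppose the input includes a floor on algebraic connectivity, at most half the attainable value. We prove that the SDP design is then within a factor $O(n^{p-1})$ of optimal on $n$ nodes, and that achieving $n^{p-1-\eta}$ is NP-hard for every $\eta>0$, even with two disturbed nodes. For bounded degree and boundedly many disturbed nodes, the tight exponent is $2p(p-1)/(3p-1)$. Without the floor, both exponents remain tight for $p=2$, and hardness within a polynomial factor persists for all $1<p\le2$.

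**Index Terms:** Coupled phase-oscillators, colored noise, hardness of approximation, operator convexity, robust network design, semidefinite programming.

## I. Introduction

Networks of coupled oscillators model systems that must stay synchronized while some of their parts are disturbed, such as an electric grid with fluctuating generation. A method for making such a network robust has to assume something about the disturbance. This raises two questions:

1. For which disturbances is the choice of edge weights a convex problem?
2. For the others, how good a network can an efficient method design?

We study both in the framework of Nagpal, Nair, Parise and Anderson [1]. Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes and edge weights $b_{ij}\ge0$. The phase of node $i$ obeys

$$\dot\theta_i=\omega_i-\sum_{j:(i,j)\in E}b_{ij}\sin(\theta_i-\theta_j).$$

A designer distributes one unit of weight over $E$, knowing the set $V'$ of nodes whose natural frequencies $\omega_i$ may be disturbed.

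**Notation.** The Laplacian $\mathbb L=\mathbb L(b)$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$, orthonormal eigenvectors $v_\alpha$ and pseudoinverse $\mathbb L^\dagger$. The effective resistance is $\Omega_{jk}$, the hop distance in $G$ is $d(j,k)$, and the maximum degree of $G$ is $\Delta$. For $\psi\in\mathbb R^n$, $\bar\psi$ is its mean and $|\psi|$ its Euclidean norm. The fraction of nodes satisfying a condition is $\pi(\cdot)$. Constants $C_p$ depend only on $p$ and may change between lines.

### A. Vulnerability Measure

Let $\xi$ be a centered, mean-square continuous stationary process with covariance

$$\Gamma(t)=\int_{[0,\infty)}\cos(ft)\,S(df).$$

Disturb node $k$ by $\xi(t/\tau)$, where $\tau>0$ sets the time scale. Linearizing with small angle differences, as in [1], gives $\dot{\tilde\theta}=-\mathbb L\tilde\theta+\xi(t/\tau)e_k$.

The vulnerability $\mathcal M_k(b)$ of Tyloo, Pagnier and Jacquod [2] is the long-run expected sum of squared deviations of the frequencies from their network average. The frequency of mode $\alpha$ has transfer function $\mathrm if/(\mathrm if+\lambda_\alpha)$, so

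$$\mathcal M_k(b)=\sum_{\alpha\ge2}v_{\alpha k}^2\,g(\tau\lambda_\alpha),\tag{1}$$

where

$$g(\lambda)=\int\frac{f^2}{f^2+\lambda^2}\,S(df)=\Gamma(0)-\lambda\int_0^\infty e^{-\lambda t}\Gamma(t)\,dt.\tag{2}$$

We say that the noise has *exponent* $p$ if $\lambda^pg(\lambda)$ lies between positive constants for $\lambda\ge1$. By (2):

- Ornstein–Uhlenbeck noise, $\Gamma(t)=e^{-|t|}$, has exponent $1$.
- A spectral density of order $f^{-1-p}$ at infinity, with $0<p<2$, gives exponent $p$.
- Every nonconstant mean-square differentiable noise has exponent $2$.

When the noise is slow, meaning $\tau\lambda_2\ge1$, the quantity $\tau^p\mathcal M_k(b)$ agrees with

$$M_k^{(p)}(b)=\big[(\mathbb L^\dagger)^p\big]_{kk}\tag{3}$$

up to constant factors that depend only on the noise. The measure optimized in [1] is $M_k^{(1)}$.

### B. Existing Literature and Contributions

Convex design with the first power of $\mathbb L^\dagger$ was developed by Ghosh, Boyd and Saberi [3]. It was applied to nodal vulnerability in [1], and more recently to synchronization costs in [4].

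Other powers also arise in practice. The wind power scalings reported by Bandi [5] correspond to $p=2/3$ for a single plant and $p=4/3$ for geographically aggregated output. The phase-angle vulnerability of [2] under slow noise is proportional to $M_k^{(2)}$. Ronellenfitsch, Dunkel and Wilczek [6] numerically optimize weights for an objective that involves $(\mathbb L^\dagger)^2$ in the slow limit. Known hardness results for resistance design, such as [7] and [8], concern discrete choices of edges. We know of no earlier approximation guarantee or hardness bound for (3) with continuous weights and $p>1$.

This paper makes three contributions. First, it identifies the noises for which the convexity theorem of [1] holds on all graphs and time scales. Second, it bounds the loss from using the design of [1] when $1<p\le2$. Third, it shows that, with the connectivity floor of [1] as part of the input, no polynomial-time method improves the exponents in these bounds unless P = NP.

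Several tools are borrowed. The convexity result rests on Löwner's theory [9], [10]. The upper bound uses first-order optimality conditions like those in [1] and [3], together with dyadic truncation in the style of Maz'ya [11]. The graph in Lemma 7 is a degree-three variant of the reduction for disjoint connected subgraphs by van 't Hof, Paulusma and Woeginger [12].

Section II poses the problem. Section III treats convexity and the SDP design. Section IV proves the matching lower bounds, and Section V interprets them.

## II. Problem Formulation

An instance consists of $G$, a set $V'$ of $l\ge1$ nodes, and a rational floor $\epsilon\ge0$. In [1] the floor is set from the natural frequencies to promote synchronization. The feasible designs are

$$\mathcal X_\epsilon=\{b\ge0:\ b^T\mathbf 1=1,\ \lambda_2(b)>0,\ \lambda_2(b)\ge\epsilon\}.$$

**We assume throughout that $\mathcal X_{2\epsilon}\ne\emptyset$.** This is automatic for $\epsilon=0$, and all our hard instances satisfy it. The problem is to attain

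$$\Phi_p=\min_{b\in\mathcal X_\epsilon}\mathcal F_p(b),\qquad \mathcal F_p(b)=\max_{k\in V'}M_k^{(p)}(b).\tag{4}$$

For $1\le p\le2$ the minimum exists, because parts (i) and (v) of Lemma 2 make the sublevel sets compact. An algorithm has *ratio* $R$ if it always returns a rational $b\in\mathcal X_\epsilon$ with $\mathcal F_p(b)\le R\,\Phi_p$.

An *SDP design* is any $\hat b\in\mathcal X_\epsilon$ with $\mathcal F_1(\hat b)\le\Phi_1+n^{-2}$. It solves the program of [1] to inverse-polynomial accuracy, so one can be found in polynomial time.

If $\epsilon>0$ and $\tau\ge1/\epsilon$, the noise is slow for every feasible design. Theorems 5 and 6 then apply, up to constant factors, to the exact measure (1) for any fixed noise of exponent $p$.

## III. Reach of the Optimization Framework

### A. When the Problem Is Convex

We use two published facts.

- **(F1)** A smooth function is matrix convex of order $r\ge2$ on an open interval if and only if $[g^{(i+j)}(\lambda)/(i+j)!]_{i,j=1}^r\succeq0$ at every point [10]. In particular, the property is local.
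- **(F2)** A continuous, nonnegative, operator concave function on $[0,\infty)$ is operator monotone. It therefore equals $c_0+c_1\lambda+\int_{(0,\infty)}\frac{\lambda}{\lambda+a}\,\nu(da)$ for some $c_0,c_1\ge0$ and some positive measure $\nu$ [9, Ch. V].

**Theorem 1.** *The measure (1) is convex on $\mathcal X_0$ for every $G$, $k$ and $\tau$ if and only if $\Gamma(t)=\int_{[0,\infty)}e^{-a|t|}\,\nu(da)$ for a finite positive measure $\nu$.*

*Proof.* Suppose $\Gamma$ has this form, and put $z=e_k-\mathbf 1/n$. By (2),

$$\mathcal M_k(b)=\int_{(0,\infty)}a\,z^T(aI+\tau\mathbb L)^{-1}z\;\nu(da).$$

Each integrand is convex in $b$.

Conversely, fix $\lambda_0>0$, an integer $r$, and a unit vector $w\in\mathbb R^r$. Let $G$ be complete with $n=r+2$. Choose a matrix $Q$ whose columns are an orthonormal basis of $\mathbf 1^\perp$ and for which $Q^Te_1=\sqrt{1-1/n}\,(w,0)$. For a symmetric $r\times r$ matrix $A$ of operator norm less than $\lambda_0/n^2$, set

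$$Y(A)=Q\begin{bmatrix}\lambda_0I+A&0\\0&\lambda_0-\operatorname{Tr}A\end{bmatrix}Q^T.$$

This matrix has zero row sums and trace $(n-1)\lambda_0$. Its off-diagonal entries differ from $-\lambda_0/n$ by less than $\lambda_0/n$, so they are negative. Hence $Y(A)=\tau\mathbb L(b)$, where $\tau=(n-1)\lambda_0/2$ and $b\in\mathcal X_0$ is affine in $A$. Moreover,

$$\mathcal M_1(b)=(1-1/n)\,w^Tg(\lambda_0I+A)\,w.$$

Since $w$ is arbitrary, $g$ is convex on real symmetric matrices of order $r$ with spectrum near $\lambda_0$. Hermitian matrices are covered by their real representations of twice the order. By (F1), $g$ is operator convex on $(0,\infty)$.

The function $\Gamma(0)-g$ is therefore operator concave. It is also nonnegative and bounded, and it extends continuously to $0$. In (F2), boundedness forces $c_1=0$ and $\nu$ finite. Treating $c_0$ as an atom of $\nu$ at zero, (2) gives

$$\int_0^\infty e^{-\lambda t}\Gamma(t)\,dt=\int_{[0,\infty)}\frac{\nu(da)}{\lambda+a}.$$

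Uniqueness of the Laplace transform completes the proof. ∎

Likewise, $M_k^{(p)}$ is convex for $0<p\le1$, since $\lambda^{-p}$ is then a positive mixture of the functions $1/(\lambda+a)$. We turn to $p>1$.

### B. Lower Bounds for Every Design

For real $\gamma$, define the seminorm

$$\|\psi\|_\gamma^2=\sum_{\alpha\ge2}\lambda_\alpha^\gamma(v_\alpha^T\psi)^2,$$

so that $M_k^{(p)}=\|e_k\|_{-p}^2$. The *potential* of node $k$ is $u^k=\mathbb L^\dagger_{kk}\mathbf 1-\mathbb L^\dagger e_k$. It is the solution of

$$\mathbb Lu^k=\mathbf 1/n-e_k,\qquad u_k^k=0.\tag{5}$$

**Lemma 2.** *Let $1\le p\le2$, and let $b\ge0$ have $\lambda_2>0$ and any total weight.*

1. *(i) $u^k\ge0$, $\overline{u^k}=M_k^{(1)}$, and $(M_k^{(1)})^p\le M_k^{(p)}=\|u^k\|_{2-p}^2$.*
2. *(ii) For every $\psi$, $(\psi_k-\bar\psi)^2\le M_k^{(p)}(\psi^T\mathbb L\psi)^{2-p}|\mathbb L\psi|^{2(p-1)}$.*
3. *(iii) For every $\psi$ and real $c$, $\|\psi\|_{2-p}^2\le(\psi^T\mathbb L\psi)^{2-p}|\psi-c\mathbf 1|^{2(p-1)}$.*
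4. *(iv) If $\psi=\min\{(u^k-a)_+,A\}$ with $a,A\ge0$, then $\psi^T\mathbb L\psi\le\bar\psi$ and $\|\psi\|_{2-p}^2\le n^{p-1}A^p\,\pi(u^k>a)$.*
5. *(v) $\lambda_2\ge1/(n\max_vu_v^k)\ge1/(n^2M_k^{(1)})$. Also, $\|w\|_{-1}^2\le n^2M_k^{(1)}\max_vw_v^2$ for $w\perp\mathbf 1$.*
6. *(vi) The largest and smallest entries of $u^j-u^k$ differ by $\Omega_{jk}$, and $\Omega_{jk}\le4\max\{M_j^{(1)},M_k^{(1)}\}$.*

The proof is in the Appendix. Taking $p=1$ and $\psi=e_k$ in (ii), and then applying (i), gives

$$\Phi_1\ge\tfrac14,\qquad\Phi_p\ge\Phi_1^p\ge\tfrac1{16}.\tag{6}$$

**Proposition 3.** *Let $1<p\le2$, $b\in\mathcal X_0$, $k\in V$ and $R>0$. Then*

$$M_k^{(p)}(b)\ge\frac{R^{3p-1}}{64}\,\pi\big(d(k,\cdot)\ge R\big)^2,\qquad M_k^{(p)}(b)\ge\frac1{256}\Big(\frac n\Delta\Big)^{p-1}.$$

*Proof.* Write $d=d(k,\cdot)$ and $r=\lceil R/2\rceil$. We may assume that some node has $d\ge R$. Every such node has $d\ge2r-1$.

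For $0\le i<r$, let $\psi_i$ equal $0$ on $\{d\le i\}$, equal $1$ on $\{d\ge i+r\}$, and be harmonic elsewhere. It has the least energy among functions with these boundary values. The function that interpolates linearly in $d$ changes by at most $1/r$ across each edge, and the weights sum to one. Thus $\psi_i^T\mathbb L\psi_i\le r^{-2}$.

The vector $\mathbb L\psi_i$ is nonpositive on $\{d=i\}$, nonnegative on $\{d=i+r\}$, and zero elsewhere. On each of these two sets its absolute values sum to $\psi_i^T\mathbb L\psi_i$, so $|\mathbb L\psi_i|^2\le2r^{-4}$. The supports are disjoint for different $i$. Hence $\psi=r^{-1}\sum_i\psi_i$ satisfies

$$\psi^T\mathbb L\psi\le r^{-2},\qquad|\mathbb L\psi|^2\le2r^{-5},\qquad\psi_k=0,\qquad\bar\psi\ge\pi(d\ge R).$$

Lemma 2(ii) now gives $\pi(d\ge R)^2\le2^{p-1}r^{1-3p}M_k^{(p)}\le64R^{1-3p}M_k^{(p)}$.

For the second bound, let $\psi$ be the indicator of the nodes other than $k$ whose weighted degree is at most $8/n$. The weighted degrees sum to $2$, so $\bar\psi\ge3/4-1/n\ge1/4$. Each edge across which $\psi$ changes has weight at most $8/n$. The absolute values of the entries of $\mathbb L\psi$ are therefore at most $8\Delta/n$, and they sum to at most $2$. Apply Lemma 2(ii) with $|\mathbb L\psi|^2\le16\Delta/n$ and $\psi^T\mathbb L\psi\le1$. ∎

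### C. Performance of the SDP Design

Optimality for $p=1$ prevents the potentials from growing quickly with distance.

**Lemma 4.** *Some $j\in V'$ satisfies $\Phi_1\le2l\,\overline{d(j,\cdot)}^{\,2}$. Moreover, the potentials $\hat u^k$ of any SDP design satisfy*

$$\hat u_v^k\le8\Phi_1+4\sqrt{\Phi_1}\,d(k,v)\qquad(k\in V',\ v\in V).$$

*Proof.* Let $b^*$ minimize $\mathcal F_1$, and let $u^k$ be its potentials. Write $\nabla_e$ for the difference across edge $e$. At $b^*$ we have $\partial M_k^{(1)}/\partial b_e=-(\nabla_eu^k)^2$ and $\sum_eb_e^*(\nabla_eu^k)^2=M_k^{(1)}$. First-order optimality gives a probability vector $\mu$, supported on the $k\in V'$ with $M_k^{(1)}(b^*)=\Phi_1$, such that

$$\sum_k\mu_k\,(u^k)^T\mathbb L(b)\,u^k\le\Phi_1\qquad\text{for all }b\in\mathcal X_\epsilon.\tag{7}$$

The average of a design in $\mathcal X_{2\epsilon}$ and the unit weight on a single edge $e$ is feasible. Substituting it into (7) gives

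$$\sum_k\mu_k(\nabla_eu^k)^2\le2\Phi_1\qquad(e\in E).\tag{8}$$

Choose $j$ with $\mu_j\ge1/l$. Then $\Phi_1=\overline{u^j}\le\sqrt{2l\Phi_1}\;\overline{d(j,\cdot)}$, which is the first claim.

Now let $\hat{\mathbb L}=\mathbb L(\hat b)$. By (5), $(u^k)^T\hat{\mathbb L}\hat u^k=\overline{u^k}$. Expanding the square and using (7),

$$\sum_k\mu_k(\hat u^k-u^k)^T\hat{\mathbb L}(\hat u^k-u^k)\le\mathcal F_1(\hat b)-2\Phi_1+\Phi_1\le n^{-2}.$$

By (6), $\mathcal F_1(\hat b)\le2\Phi_1$, so Lemma 2(v) gives $\lambda_2(\hat b)\ge1/(2n^2\Phi_1)$. Every $\psi$ satisfies $(\nabla_e\psi)^2\le2\psi^T\hat{\mathbb L}\psi/\lambda_2(\hat b)$. Therefore

$$\sum_k\mu_k\big(\nabla_e(\hat u^k-u^k)\big)^2\le4\Phi_1.$$

Together with (8), this shows that $w=\sum_k\mu_k\hat u^k$ changes by at most $4\sqrt{\Phi_1}$ across each edge. For any $k\in V'$, Lemma 2(vi) shows that the entries of $\hat u^k-w$ differ by at most $8\Phi_1$. Since $\hat u_k^k=0$, the second claim follows. ∎

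Define

$$\sigma(p)=\frac{2p(p-1)}{3p-1}.$$

**Theorem 5.** *Let $1<p\le2$ and $\mathcal X_{2\epsilon}\neq\emptyset$. Every SDP design satisfies*

$$\mathcal F_p(\hat b)\le C_p\min\big\{n^{p-1},\ l^2\Delta^{1/5}n^{\sigma(p)}\big\}\,\Phi_p.$$

*Proof.* Put $q=(3p-1)/2$, $\rho=\Phi_p^{1/(3p-1)}$ and $T=\max\{\Phi_1,\rho^2\}$. Note that $q>p$. Applying Proposition 3 to a minimizer of $\mathcal F_p$ gives

$$\pi\big(d(k,\cdot)\ge R\big)\le8(\rho/R)^q\qquad(k\in V',\ R>0).\tag{9}$$

Fix $k\in V'$, and set $a_i=12\cdot2^iT$ for $i\ge0$. By Lemma 4, $\hat u_v^k>a_i$ implies $d(k,v)>2^i\rho$. Hence $\pi(\hat u^k>a_i)\le8\cdot2^{-iq}$. Decompose

$$\hat u^k=\min\{\hat u^k,a_0\}+\sum_{i\ge0}\min\{(\hat u^k-a_i)_+,a_i\}.$$

In the seminorm of $\hat b$, Lemma 2(iv) and the triangle inequality give

$$\|\hat u^k\|_{2-p}\le\sqrt{n^{p-1}(12T)^p}\,\Big(1+\sqrt8\sum_{i\ge0}2^{-i(q-p)/2}\Big).$$

The series converges, so

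$$\mathcal F_p(\hat b)\le C_p\,n^{p-1}T^p.\tag{10}$$

By (6), $\Phi_1^p\le\Phi_p$ and $\rho\ge1/4$. Thus $\rho^{2p}=\rho^{1-p}\Phi_p\le4\Phi_p$, and (10) yields the first bound.

For the second, integrate (9) to get $\overline{d(k,\cdot)}\le\rho+8\rho/(q-1)$. Lemma 4 then gives $T\le C_pl\rho^2$, and (10) becomes

$$\mathcal F_p(\hat b)\le C_p\,l^p(n/\rho)^{p-1}\Phi_p.$$

Proposition 3 gives $\rho^{1-p}\le C_p(\Delta/n)^{(p-1)^2/(3p-1)}$. This last exponent is at most $1/5$, and subtracting it from $p-1$ leaves $\sigma(p)$. ∎

## IV. Matching Lower Bounds

The SDP design is computed without reference to $p$. Nevertheless, both exponents in Theorem 5 are the best that an efficient method can guarantee.

**Theorem 6.** *Fix $1<p\le2$ and $\eta>0$. Consider problem (4) with two disturbed nodes, with $\epsilon$ part of the input and $\mathcal X_{2\epsilon}\ne\emptyset$. Unless P = NP, no polynomial-time algorithm has*

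- *(a) ratio $n^{p-1-\eta}$ on all graphs, or*
- *(b) ratio $n^{\sigma(p)-\eta}$ on graphs of maximum degree three.*

### A. Construction

Given a 3-SAT formula, build a graph $H$ as follows.

- **Chain.** For each variable, take two junction nodes and join them by two internally disjoint paths, called *rails*, one for each of its literals. A rail has one interior node for each occurrence of its literal, and one spare interior node. Join the second junction of each variable to the first junction of the next. Call the very first junction $s'$, and join the very last one to a new node $s$.
- **Spine and clauses.** Add a path starting at $s$, with one new node for each literal. Add one node for each clause.
- **Links.** A *link* is a path of length two through a new middle node. Link the spare node of each rail to the spine node of its literal. Link each occurrence node to its clause node.

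The *hubs* are $s$ and the middle nodes of the links. The graph $H$ is connected, its degrees are at most three, and its hubs have degree two. Let $h$ be its number of nodes.

Call a simple path $P$ from $s'$ to $s$ *free* if, after the nodes of $P$ other than $s$ are deleted, every hub remains and is connected to $s$.

**Lemma 7.** *If $H$ has a free path, the formula is satisfiable. If the formula is satisfiable, $H$ has a spanning tree in which deleting $s$ leaves $s'$ in a component without hubs.*

*Proof.* A free path contains no hub except its endpoint $s$. It therefore stays in the chain and traverses one rail of each variable. Declare the literals of those rails false. Consider any clause. The middle nodes of its links remain connected to $s$, so at least one of these links ends on an untraversed rail. Thus the clause is satisfied.

Conversely, given a satisfying assignment, let $P$ follow the false rails, and delete its nodes other than $s$. What remains is connected: true rails are linked to the spine, each clause is linked to a true rail, and each middle node is adjacent to a spine or clause node. Take a spanning tree of the remainder together with $P$. ∎

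We now form $G$ from $H$, using integers $D,N\ge1$ and $J\ge0$:

1. Replace each edge of $H$ by a path of $D$ edges. The result is the *core*. It has at most $K=2hD$ nodes.
2. For each hub, add a rooted forest with $N$ nodes and height $J$, and join each of its roots to that hub.

Finally, set

$$V'=\{s,s'\},\qquad\epsilon=\frac1{8n(K^2+J^2)}.$$

### B. Satisfiable Formulas Give Robust Networks

**Lemma 8.** *For every formula, $\mathcal X_{2\epsilon}\ne\emptyset$. If the formula is satisfiable, then*

$$\Phi_p\le128K^{3p-1}+32J^{2p}n^{p-1}.$$

*Proof.* Take a spanning tree of $H$, using the one from Lemma 7 if the formula is satisfiable. Subdivide it and extend it to a spanning tree of $G$. Only the edges of this tree receive weight. By (5), the increase of $u^s$ across a tree edge, moving away from $s$, is the fraction of nodes beyond that edge divided by its weight.

Give each tree edge in the core weight $1/(2K)$. This costs at most $1/2$ and ensures $u^s\le2K^2$ on the core. Put $U=4K^2$, and choose the remaining weights so that $u^s=U+4Ji$ at depth $i$ of every forest. The edges from hubs to roots cost at most $1/(2K^2)\le1/4$ in total. Each of the $J$ further levels costs at most $1/(4J)$.

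The total weight is thus at most one. Scaling it up to one can only increase $\lambda_2$ and decrease $\mathcal F_p$, so it suffices to analyze the unscaled weights. Lemma 2(v) gives

$$\lambda_2\ge\frac1{n(U+4J^2)}=2\epsilon.$$

Write $u^s=\psi+\psi'$, where $\psi=\min\{u^s,U\}$. The vector $\psi$ has energy at most $U$ by Lemma 2(iv), and it equals $U$ outside the core. Parts (iii) and (iv) of that lemma give

$$\|\psi\|_{2-p}^2\le K^{p-1}U^p,\qquad\|\psi'\|_{2-p}^2\le n^{p-1}(4J^2)^p.$$

Let $y=\mathbb L^\dagger(e_{s'}-e_s)$, which equals $u^s-u^{s'}$ up to a constant. The vector $y-y_s\mathbf 1$ vanishes outside the branch of the tree at $s$ that contains $s'$. In the satisfiable case this branch has no hub, so it lies in the core. The entries of $y-y_s\mathbf 1$ lie in $[0,\Omega_{ss'}]$, its energy is $\Omega_{ss'}$, and $\Omega_{ss'}\le2K^2\le U$. Hence $\|y\|_{2-p}^2\le K^{p-1}U^p$ by Lemma 2(iii).

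By the triangle inequality,

$$\mathcal F_p\le8K^{p-1}U^p+2n^{p-1}(4J^2)^p,$$

which implies the claim. ∎

### C. Robust Networks Give Satisfying Assignments

**Lemma 9.** *From any rational $b\in\mathcal X_0$ one can compute in polynomial time a simple path $P(b)$ from $s'$ to $s$ in $H$ with the following property. Let $y=\mathbb L^\dagger(e_{s'}-e_s)$ and $\delta=D^2/(2h)$. If $P(b)$ is not free, there are two forests on which $y$ takes constant values differing by at least $\delta$, and*

$$\mathcal F_p(b)\ge\lambda_2(b)^{2-p}\,\frac{ND^4}{32h^2}.\tag{11}$$

*Proof.* The vector $y$ is the voltage of a unit current from $s'$ to $s$. Edges outside the core are bridges of positive weight that carry no current. On each forest, $y$ therefore equals its value at the hub.

Each subdivided edge of $H$ carries a single current along its length. If this current is $I>0$, the voltage drop is $I\sum_e1/b_e\ge ID^2$, by Cauchy–Schwarz and the unit budget.

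Consider the nodes of $H$ reachable from $s'$ along edges carrying forward current at least $1/(2h)$. They include $s$. Otherwise, since $H$ has fewer than $2h$ edges, the net current leaving this set would be less than one. Let $P(b)$ be a path of such edges. It can be found by rational linear algebra and graph search. Each of its nodes other than $s$ has $y\ge y_s+\delta$.

Let $A$ be a component of the subgraph of $G$ induced by $\{y<y_s+\delta\}$. Every edge leaving $A$ leads to a higher voltage, and at least one such edge has positive weight. Thus $\sum_{v\in A}(\mathbb Ly)_v<0$, which forces $s\in A$.

It follows that every hub with $y<y_s+\delta$ is joined to $s$ by a path of $H$ that avoids the other nodes of $P(b)$. If $P(b)$ is not free, some hub must therefore have $y\ge y_s+\delta$. Its forest and the forest of $s$ are the required pair.

These two forests give $|y|^2\ge N\delta^2/2$. Since $y\perp\mathbf 1$,

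$$\lambda_2^{2-p}\,\frac{N\delta^2}2\le\|y\|_{2-p}^2=\|e_{s'}-e_s\|_{-p}^2\le4\mathcal F_p(b).\qquad∎$$

*Proof of Theorem 6.* Fix an integer $a>15/\eta$. Let $N$ be the least integer of the form $2^i-1$ with $N\ge h^a$, so that $N\le2h^a$.

- For (a), take $D=1$ and $J=0$. Each hub receives $N$ leaves.
- For (b), put $\beta=(p-1)/(3p-1)$ and $D=h^{\lfloor a\beta\rfloor}$, so that $N^\beta/(2h)\le D\le N^\beta$. Each hub receives one complete binary tree with $N$ nodes. Then $G$ has maximum degree three.

Both instances have polynomial size. We may assume that $h$ is large, so that $J\le h$. Then

$$N\le n\le3hN,\qquad1/\epsilon\le120h^3ND^2.$$

By (11), every feasible $b$ for which $P(b)$ is not free satisfies

$$\mathcal F_p(b)\ge\frac{N^{p-1}D^{2p}}{3840\,h^5}.\tag{12}$$

If the formula is satisfiable, Lemma 8 gives $\Phi_p=O(h^5)$ in case (a). In case (b) it gives $\Phi_p=O(h^5N^{p-1})$, because $D^{3p-1}\le N^{p-1}$.

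Let $\kappa=p-1$ in case (a), and let $\kappa=2p\beta=\sigma(p)$ in case (b). In both cases, for a satisfiable formula, the right side of (12) exceeds $\Phi_p$ by a factor of at least

$$c\,N^\kappa h^{-14}\ge c'\,n^\kappa h^{-15}\ge c'\,n^{\kappa-15/a}>n^{\kappa-\eta},$$

where $c,c'>0$ are constants and $h$ is large.

An algorithm with ratio $n^{\kappa-\eta}$ must therefore return a design with $P(b)$ free whenever the formula is satisfiable. If the formula is unsatisfiable, no path is free, by Lemma 7. Testing whether $P(b)$ is free decides 3-SAT. ∎

### D. Removing the Connectivity Floor

**Theorem 10.** *Fix $1<p\le2$ and $\eta>0$, and consider problem (4) with $\epsilon=0$ and two disturbed nodes. Unless P = NP, no polynomial-time algorithm has ratio $n^{p(p-1)/2-\eta}$. For $p=2$, both parts of Theorem 6 hold with $\epsilon=0$.*

*Proof.* Removing the floor preserves the upper bound in Lemma 8. For $p=2$, the bound (11) does not involve $\lambda_2$, so the preceding proof applies unchanged.

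For general $p$, use construction (a), and suppose that $P(b)$ is not free. Write $F=\mathcal F_p(b)$. Let $w$ equal $1/N$ on the higher-voltage forest of Lemma 9, $-1/N$ on the other, and zero elsewhere. Then $w^Ty\ge1/(2h)$ and $|w|^2=2/N$. Parts (i) and (v) of Lemma 2 give $\|w\|_{-1}^2\le9h^2F^{1/p}$. By the Cauchy–Schwarz and Hölder inequalities,

$$\frac1{4h^2}\le\|y\|_{2-p}^2\|w\|_{p-2}^2\le4F\,(9h^2F^{1/p})^{2-p}(2/N)^{p-1}\le72h^2F^{2/p}N^{1-p}.$$

Hence $F\ge N^{p(p-1)/2}/(288h^4)$. Use this bound in place of (12), with $\kappa=p(p-1)/2$. ∎

## V. Interpretations

By Lemma 2(i), $M_k^{(1)}$ is the mean of the potential $u^k$, whereas $M_k^{(2)}$ is $n$ times its variance. Protection against Ornstein–Uhlenbeck noise asks for small potentials. Protection against differentiable noise asks for nearly equal potentials.

A tree already shows the difference. Join $k$ to a node $j$, and attach $N$ leaves to each, so that $n=2N+2$. The optimal tree weights of [1] are proportional to the number of nodes beyond each edge. The two groups of leaves then have potentials tending to $3/2$ and $3$, so

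$$M_k^{(2)}=(9/16+o(1))\,n.$$

Now give weight $1/2$ to the middle edge, $1/(3n)$ to each leaf edge at $k$, and $1/(2n)$ to each leaf edge at $j$. This stays within the budget. Node $j$ has potential $1$ and every leaf has potential $3$, so $M_k^{(2)}\le13$.

With two disturbed nodes, the same weights must equalize two potentials at once. A current between the two nodes must then leave all large groups of nodes at almost the same voltage. Section IV shows that arranging this can require solving a satisfiability problem.

The table lists the tight exponents of $n$ given by Theorems 5 and 6. The last column assumes boundedly many disturbed nodes.

| Slow disturbance | $p$ | All graphs | Bounded degree |
|---|---|---|---|
| Spectrum $f^{-5/3}$ | $2/3$ | convex | convex |
| Ornstein–Uhlenbeck | $1$ | convex [1] | convex [1] |
| Spectrum $f^{-7/3}$ | $4/3$ | $1/3$ | $8/27$ |
| Differentiable | $2$ | $1$ | $4/5$ |

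The last row also applies to the phase-angle vulnerability of [2] under slow noise. These are worst-case statements about constructed networks, and they do not predict the loss on a particular electric grid.

## VI. Conclusion

Among the objectives (3) with $0<p\le2$, the Ornstein–Uhlenbeck case treated in [1] is the last tractable one unless P = NP. For every $p>1$ in this range, the design problem is NP-hard to approximate within a polynomial factor. When the input includes a connectivity floor of at most half the attainable value, the SDP of [1] already achieves the best possible approximation exponent. This holds on general graphs, and on bounded-degree graphs with boundedly many disturbed nodes.

Three questions remain open. Without the floor and for $1<p<2$, our results place the best exponent between $p(p-1)/2$ and $p-1$. Our reduction needs two disturbed nodes, so it does not settle the case of one. Finally, our hard graphs need not be planar, and planar networks may admit better guarantees.

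## Appendix: Proof of Lemma 2

By Hölder's inequality, $\gamma\mapsto\|\psi\|_\gamma^2$ is log-convex. Let $\mathbb L_{(k)}$ be $\mathbb L$ with row and column $k$ deleted. It is a nonsingular M-matrix, so its inverse is entrywise nonnegative. By (5), $u^k=\mathbb L_{(k)}^{-1}\mathbf 1/n$ away from $k$.

(i) The last formula gives $u^k\ge0$. The two identities follow from the definition of $u^k$. The inequality follows from log-convexity between $\gamma=-p$ and $\gamma=0$, since $\|e_k\|_0\le1$.

(ii) Cauchy–Schwarz gives $|\psi_k-\bar\psi|\le\|e_k\|_{-p}\|\psi\|_p$. Interpolate $\|\psi\|_p^2$ between $\gamma=1$ and $\gamma=2$.

(iii) Interpolate between $\gamma=0$ and $\gamma=1$, and use $\|\psi\|_0\le|\psi-c\mathbf 1|$.

(iv) The vector $\psi$ is a nondecreasing 1-Lipschitz function of $u^k$, so $(\nabla_e\psi)^2\le\nabla_e\psi\,\nabla_eu^k$ on every edge. Since $\psi_k=0$, (5) gives

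$$\psi^T\mathbb L\psi\le\psi^T\mathbb Lu^k=\bar\psi\le A\,\pi(u^k>a).$$

Also $|\psi|^2\le nA^2\pi(u^k>a)$. Apply (iii) with $c=0$.

(v) The row sums of $\mathbb L_{(k)}^{-1}$ are the numbers $nu_v^k$, so its largest eigenvalue is at most $n\max_vu_v^k$. By interlacing, the least eigenvalue of $\mathbb L_{(k)}$ is at most $\lambda_2$. Moreover, $\max_vu_v^k\le n\overline{u^k}$. These facts give the bounds on $\lambda_2$.

For $w\perp\mathbf 1$, $\|w\|_{-1}^2$ is the quadratic form of $\mathbb L_{(k)}^{-1}$ at the restriction of $w$. The entries of that matrix are nonnegative and sum to $n^2M_k^{(1)}$.

(vi) Up to a constant, $u^j-u^k$ is the voltage of a unit current from $k$ to $j$. By the maximum principle its extremes occur at these two nodes. They differ by $\Omega_{jk}=\|e_j-e_k\|_{-1}^2$, and the triangle inequality gives the stated bound. ∎
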